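\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bh}{\boldsymbol{\eta}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A Short Proof of Linear Convergence for Derivative-Free Optimization
with Adaptive Finite Difference Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

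\begin{abstract}
In derivative-free optimization (DFO), finite-difference (FD) gradient estimates
are both biased and noisy. Liang, Liu and Zhang proved that gradient descent with
a constant step size still converges linearly in mean square, provided that
adaptive sampling keeps the bias and the noise below a small multiple of the true
gradient. We prove their theorem by applying the triangle inequality once to the
root-mean-square error. The proof is a few lines long and uses neither function
values nor an expansion of the squared error. It also allows larger step sizes and
replaces the convergence factor by its square. As complements, we determine the
exact worst-case factor and derive sample complexity bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many simulation and learning tasks lead to the problem
\begin{align}\label{eq:problem}
\min_{\bx\in\R^d} F(\bx)=\E[f(\bx)],
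\end{align}
in which only the noisy values $f(\bx)$ can be observed. A classical approach to
this derivative-free optimization (DFO) problem, due to \citet{kw1952}, runs
gradient descent with finite-difference (FD) estimates and vanishing step sizes. A
constant step size becomes possible if each estimate is built from a batch of
samples that grows as the gradient shrinks. This is the purpose of the
\emph{norm condition} \citep[see, e.g.,][]{byrd2012,bollapragada2024}.

\citet{llz2025} combine the norm condition with a correlation-induced FD
estimator. Their main result, Theorem 4.1,\footnote{All numbering refers to the
February 2025 version of their paper.} concerns an $m$-strongly convex function
with an $M$-Lipschitz gradient. Suppose that the bias and the standard deviation
of each gradient estimate are at most $\theta$ times the norm of the true
gradient, and that $\theta$ and the step size $a$ satisfy
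\begin{align}\label{eq:llzrange}
0<\theta<\frac{m}{2M},\qquad 0<a\le\frac{1}{(2\theta^2+2\theta+1)M}.
\end{align}
The theorem states that the iterates $\bx_k$ then approach the minimizer $\bx^*$
at the rate
\begin{align}\label{eq:llz}
\E\|\bx_k-\bx^*\|^2\le\bigl(1-(m-2\theta M)a\bigr)^k\|\bx_0-\bx^*\|^2 .
\end{align}
Their proof expands the squared error into six terms. It controls them with three
inequalities involving the optimality gap $F(\bx_k)-F(\bx^*)$, a conditional
expectation and two Cauchy--Schwarz estimates. The step size restriction in
\eqref{eq:llzrange} is what allows the remaining multiple of the gap to be dropped.

Related error models have been analyzed in several ways. \citet{ajalloeian2020}
bound the optimality gap under biased gradients, but converting such a bound into
one on distances costs a factor $M/m$, which is absent from \eqref{eq:llz}.
Distances are bounded directly by \citet{deklerk2020} for deterministic relative
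errors and by \citet{hu2021} for perturbed stochastic gradients, in both cases
through semidefinite programming certificates.
\citet[Theorem 5]{demidovich2023} prove a result similar to the latter more
simply, by expanding the square and using strong convexity and Young's inequality.

We work instead with the root-mean-square error. An exact gradient step
multiplies it by at most $1-ma$, and the bias and the noise each add at most
$\theta Ma$ times its current value. The sum
\[
(1-ma)+\theta Ma+\theta Ma
\]
is the factor in \eqref{eq:llz}. The ingredients of this argument are classical.
Contraction of the gradient step via an averaged Hessian appears in
\citet[Chapter 1]{polyak1987}. \citet{schmidt2011} combine contraction with the
triangle inequality for deterministic gradient errors, and \citet{dalalyan2017}
and \citet{dk2019} do so in $L^2$ for Langevin algorithms. What we add is the
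observation that, under the norm condition, these two steps prove all of
\eqref{eq:llz} and more.

Our contributions are the following.
\begin{enumerate}
\item \emph{We give a short, self-contained proof of \eqref{eq:llz}.} It needs
only two derivatives of $F$, covers every step size $a\le 2/(m+M)$, and yields the
exponent $2k$ in place of $k$. The whole proof is Appendix \ref{app:main}.

\item \emph{We derive complementary results from the same error recursion.} We
recover the corollary of \citet{llz2025} for larger thresholds, find the exact
worst-case factor throughout the range \eqref{eq:llzrange}, and bound the sample
complexity. None of these results is used to prove \eqref{eq:llz}.
\end{enumerate}

Section \ref{sec:prelim} describes the iteration and the sampling condition.
Section \ref{sec:results} states and discusses the results, and Section
\ref{sec:conclusion} concludes. The appendix contains the proofs.

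\section{Preliminaries}\label{sec:prelim}

\subsection{Gradient-Based Stochastic Optimization}
Starting from a deterministic point $\bx_0\in\R^d$, consider the iteration
\begin{align}\label{eq:iter}
\bx_{k+1}=\bx_k-a\,g_k(\bx_k),
\end{align}
where $a>0$ and $g_k(\bx_k)$ is a random estimate of $\nabla F(\bx_k)$. In
Algorithm 1 of \citet{llz2025}, it is a central FD estimate built from $n_k$
sample pairs per coordinate, so the first $K$ iterations cost
$\cS_K=2d\sum_{k<K}n_k$ function evaluations.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For a random
vector $Y$, let $\Ltwo{Y}=(\E\|Y\|^2)^{1/2}$. This norm obeys the triangle
(Minkowski) inequality $\Ltwo{Y+Z}\le\Ltwo{Y}+\Ltwo{Z}$, whatever the dependence
between $Y$ and $Z$.

\subsection{Adaptive Sampling}
Let $\cF_k=\sigma(\bx_0,\dots,\bx_k)$, and define the bias and the noise by
\[
\bb_k=\E[g_k(\bx_k)\mid\cF_k]-\nabla F(\bx_k),\qquad
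\be_k=g_k(\bx_k)-\E[g_k(\bx_k)\mid\cF_k].
\]
Thus $g_k(\bx_k)=\nabla F(\bx_k)+\bb_k+\be_k$. Since $\bb_k$ is
$\cF_k$-measurable, the sampling hypothesis of \citet[Theorem 4.1]{llz2025} reads
\begin{align}\label{eq:norm}
\max\bigl\{\|\bb_k\|^2,\ \E[\|\be_k\|^2\mid\cF_k]\bigr\}
\le\theta^2\|\nabla F(\bx_k)\|^2\qquad\text{for all }k\ge0 .
\end{align}
As in that theorem, we assume \eqref{eq:norm} itself, rather than the sample-based
test that approximates it in practice.

\section{Theoretical Results}\label{sec:results}

The following assumptions are those of \citet{llz2025}, except that we ask for two
continuous derivatives instead of five and place no condition on $\nabla^5F$.

\begin{assumption}[Differentiability]\label{ass:diff}
$F\in C^2(\R^d)$.
\end{assumption}

\begin{assumption}[Lipschitz smoothness]\label{ass:lip}
$\|\nabla F(\bx)-\nabla F(\mathbf{y})\|\le M\|\bx-\mathbf{y}\|$ for all
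$\bx,\mathbf{y}\in\R^d$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:sc}
$\nabla^2F(\bx)\succeq mI$ for all $\bx\in\R^d$, where $m>0$.
\end{assumption}

Together they say that $mI\preceq\nabla^2F\preceq MI$ everywhere. In particular,
\eqref{eq:problem} has a unique solution $\bx^*$, and $\nabla F(\bx^*)=0$. We
abbreviate
\[
R=\|\bx_0-\bx^*\|,\qquad \bar a=1-(m-2\theta M)a .
\]
The main result is the next theorem, proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:diff}--\ref{ass:sc} and condition \eqref{eq:norm} hold,
with $0<\theta<m/(2M)$ and $0<a\le2/(m+M)$. Then, for every $k\ge0$,
\begin{align}\label{eq:main}
\E\|\bx_k-\bx^*\|^2\le\bar a^{2k}R^2\le\bar a^{k}R^2 .
\end{align}
\end{theorem}

Every step size in \eqref{eq:llzrange} satisfies $a\le1/M\le2/(m+M)$. Theorem
\ref{thm:main} therefore contains Theorem 4.1 of \citet{llz2025} in full. It also
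shows that the polynomial $2\theta^2+2\theta+1$ is a by-product of expanding the
square, since the admissible step sizes need not depend on $\theta$.

\begin{remark}
The proof uses \eqref{eq:norm} only after taking expectations, and it never uses
that $\be_k$ has mean zero. It also applies when the iterates are projected onto a
closed convex set containing the stationary point $\bx^*$, because the projection
cannot increase the distance to $\bx^*$.
\end{remark}

Using the zero mean of the noise doubles the range of thresholds, as shown in
Appendix \ref{app:cor}.

\begin{corollary}[Larger thresholds]\label{cor:large}
Let Assumptions \ref{ass:diff}--\ref{ass:sc} and condition \eqref{eq:norm} hold,
with $0<\theta<m/M$ and $0<a\le(m-\theta M)/M^2$. Then, for every $k\ge0$,
\[
\E\|\bx_k-\bx^*\|^2\le\bigl(1-(m-\theta M)a\bigr)^kR^2 .
\]
\end{corollary}

This is Corollary 4.2 of \citet{llz2025}, again with $2\theta^2+2\theta+1$ removed
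from the step size restriction.

The factor $\bar a$ pairs the weakest contraction, which occurs at curvature $m$,
with the largest error, which occurs at curvature $M$. Evaluating both at the same
curvature gives the exact rate, at the price of a short computation (Appendix
\ref{app:sharp}).

\begin{proposition}[Exact rate]\label{prop:sharp}
Let Assumptions \ref{ass:diff}--\ref{ass:sc} and condition \eqref{eq:norm} hold,
with $0<\theta\le m/(m+M)$ and $0<a\le1/(M+\theta m)$. Then, for every $k\ge0$,
\[
\E\|\bx_k-\bx^*\|^2\le\Bigl[\bigl(1-(1-\theta)ma\bigr)^2+(\theta ma)^2\Bigr]^kR^2 .
\]
Some function and estimates satisfying these hypotheses attain equality for all $k$.
\end{proposition}

The parameter range of Proposition \ref{prop:sharp} contains \eqref{eq:llzrange}.
The first term in the bracket is the factor found by
\citet[Theorem 5.3]{deklerk2020} for deterministic relative errors. The second is
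the cost of the noise.

We turn to the number of function evaluations needed for a mean squared error of
at most $\delta$. We take as a hypothesis the FD error bound used in
\citet[Theorem 4.3]{llz2025}: for a constant $\cC>0$ and $\cF_k$-measurable batch
sizes $n_k$,
\begin{align}\label{eq:fd}
\max\bigl\{\|\bb_k\|^2,\ \E[\|\be_k\|^2\mid\cF_k]\bigr\}\le\cC n_k^{-2/3}.
\end{align}
The following theorem is proved in Appendix \ref{app:sample}.

\begin{theorem}[Sample complexity]\label{thm:sample}
Let Assumptions \ref{ass:diff}--\ref{ass:sc} and \eqref{eq:fd} hold, with $\theta$
and $a$ as in Theorem \ref{thm:main}. Let $0<\delta<R^2$ and
$N=\cC^{3/2}(\theta MR)^{-3}$.
\begin{enumerate}
\item[(i)] If $\cC n_k^{-2/3}\le\theta^2\|\nabla F(\bx_k)\|^2$ for all $k$, and the
integer $K$ satisfies $\bar a^KR^2\le\delta$, then
\[
\E[\cS_K]\ge\cC_1\delta^{-3/2}-\cC_2,\qquad\text{where }
\cC_2=\frac{4dN}{3\log(1/\bar a)},\quad \cC_1=\bar a^{3/2}R^3\cC_2 .
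\]
\item[(ii)] If $n_k=\lceil N\bar a^{-3k}\rceil$, and $K$ is the least integer with
$\bar a^{2K}R^2\le\delta$, then $\E\|\bx_K-\bx^*\|^2\le\delta$ and
\[
\cS_K\le\frac{2dNR^3}{1-\bar a^3}\,\delta^{-3/2}+2dK=\mathcal{O}(\delta^{-3/2}).
\]
\end{enumerate}
\end{theorem}

Part (i) is Theorem 4.3 of \citet{llz2025}, with the batch rule and the stopping
rule of its proof made explicit and one sign corrected.\footnote{The bound is
printed there with $+\cC_2$, but the integral that ends its proof equals
$\cC_1\delta^{-3/2}-\cC_2$. The plus sign cannot hold in general. For
$\delta=\bar aR^2$ one iteration suffices, at a cost independent of $a$, whereas
$\cC_2\to\infty$ as $a\to0$.} Being a lower bound, it does not show that the order
$\delta^{-3/2}$ is achieved. Part (ii) shows this for a prescribed geometric batch
schedule, a device also used by \citet{byrd2012}. We claim no upper bound on the
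cost of the adaptive rule.

\section{Conclusions}\label{sec:conclusion}
The linear convergence theorem of \citet{llz2025} follows from the contraction of
the exact gradient step and the triangle inequality in $L^2$. This argument
explains each term of the convergence factor, squares that factor, and enlarges
the range of step sizes. The same error recursion gives the exact worst-case rate
and sample complexity bounds. The stochastic line search studied in the same paper
is a separate algorithm and has not been considered here.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $\bh_k=\bx_k-\bx^*$ and $H_k=\int_0^1\nabla^2F(\bx^*+t\bh_k)\,dt$. Since
$\nabla F(\bx^*)=0$, the fundamental theorem of calculus gives
$\nabla F(\bx_k)=H_k\bh_k$, and \eqref{eq:iter} becomes
\begin{align}\label{eq:rec}
\bh_{k+1}=(I-aH_k)\bh_k-a\bb_k-a\be_k .
\end{align}
The matrix $H_k$ is symmetric with eigenvalues in $[m,M]$, and $aM-1\le1-am$, so
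$\|I-aH_k\|\le1-am$. By the triangle inequality,
\begin{align}\label{eq:step}
\Ltwo{\bh_{k+1}}\le(1-am)\Ltwo{\bh_k}+a\Ltwo{\bb_k}+a\Ltwo{\be_k}.
\end{align}
Taking expectations in \eqref{eq:norm} gives
\begin{align}\label{eq:err}
\max\bigl\{\Ltwo{\bb_k},\Ltwo{\be_k}\bigr\}\le\theta\Ltwo{H_k\bh_k}
\le\theta M\Ltwo{\bh_k}.
\end{align}
Hence $\Ltwo{\bh_{k+1}}\le\bar a\Ltwo{\bh_k}$, and so $\Ltwo{\bh_k}\le\bar a^kR$.
Squaring proves \eqref{eq:main}, because $0<\bar a<1$. \qed

\section{Proofs of the Complementary Results}

Throughout this section $a\le2/(m+M)$, so \eqref{eq:rec}, \eqref{eq:step} and the
bound $\|I-aH_k\|\le1-am$ remain valid. Under \eqref{eq:norm}, so does
\eqref{eq:err}, and then $\bh_k$, $\bb_k$ and $\be_k$ lie in $L^2$ by induction.

\subsection{Proof of Corollary \ref{cor:large}}\label{app:cor}

Put $\mu=m-\theta M>0$. The vector $(I-aH_k)\bh_k-a\bb_k$ is $\cF_k$-measurable and
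therefore orthogonal to $\be_k$ in $L^2$. By \eqref{eq:err}, its $L^2$ norm is at
most $(1-a\mu)\Ltwo{\bh_k}$. Thus
\[
\Ltwo{\bh_{k+1}}^2\le\bigl[(1-a\mu)^2+a^2\theta^2M^2\bigr]\Ltwo{\bh_k}^2 .
\]
Since $\mu^2+\theta^2M^2\le(\mu+\theta M)^2\le M^2$ and $aM^2\le\mu$, the bracket is
at most $1-2a\mu+a^2M^2\le1-a\mu$. Iterating gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Put $u=1-am>0$ and $q=u+a\theta m$. From \eqref{eq:rec}, \eqref{eq:norm} and
$\E[\be_k\mid\cF_k]=0$,
\[
\E[\|\bh_{k+1}\|^2\mid\cF_k]
\le\bigl(\|(I-aH_k)\bh_k\|+a\theta\|H_k\bh_k\|\bigr)^2+a^2\theta^2\|H_k\bh_k\|^2 .
\]
The Cauchy--Schwarz inequality gives $(s+a\theta t)^2\le q\,(s^2/u+a\theta t^2/m)$
for all real $s,t$. The right-hand side above is therefore at most
$\bh_k^\top p(H_k)\bh_k$, where
\[
p(\lambda)=q\left(\frac{(1-a\lambda)^2}{u}+\frac{a\theta\lambda^2}{m}\right)
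+a^2\theta^2\lambda^2 .
\]
For $m<\lambda\le M$ we have $\theta(\lambda+m)\le m$ and $1-a\lambda\ge a\theta m$.
As $q\ge u$, it follows that
\begin{align*}
\frac{p(\lambda)-p(m)}{a(\lambda-m)}
&=q\left(\frac{\theta(\lambda+m)}{m}-1\right)-\frac qu(1-a\lambda)
+a\theta^2(\lambda+m)\\
&\le-(1-a\lambda)+a\theta m\le0 .
\end{align*}
So $p(H_k)\preceq p(m)I$, where $p(m)=q^2+(\theta ma)^2$ is the asserted factor.
Taking expectations and iterating proves the bound.

For equality, take $F(\bx)=m\|\bx\|^2/2$ and
$g_k(\bx_k)=(1-\theta+\theta\xi_k)m\bx_k$, where the $\xi_k$ are independent and
uniform on $\{-1,1\}$. Then \eqref{eq:norm} holds and
$\bx_{k+1}=(q-\theta ma\,\xi_k)\bx_k$, so $\E\|\bx_k\|^2=p(m)^kR^2$. \qed

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

(i) The batch rule and \eqref{eq:fd} imply \eqref{eq:norm}, so Theorem
\ref{thm:main} gives $\E\|\nabla F(\bx_k)\|^2\le M^2\bar a^kR^2$. By Jensen's
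inequality for the convex function $t\mapsto t^{-3/2}$,
\[
\E[n_k]\ge\cC^{3/2}\theta^{-3}\,\E\bigl[\|\nabla F(\bx_k)\|^{-3}\bigr]
\ge N\bar a^{-3k/2}.
\]
Since $K\ge1$ and $\bar a^{-K}\ge R^2/\delta$, comparing the sum with an integral
yields
\[
\E[\cS_K]\ge2dN\int_0^{K-1}\bar a^{-3t/2}\,dt
=\cC_2\bigl(\bar a^{-3(K-1)/2}-1\bigr)\ge\cC_1\delta^{-3/2}-\cC_2 .
\]

(ii) By \eqref{eq:fd}, both $\Ltwo{\bb_k}$ and $\Ltwo{\be_k}$ are at most
$\theta MR\bar a^k$. Induction in \eqref{eq:step} gives $\Ltwo{\bh_k}\le\bar a^kR$,
so $\E\|\bh_K\|^2\le\delta$. The minimality of $K$ gives
$\bar a^{-3(K-1)}<R^3\delta^{-3/2}$ and $K=\mathcal{O}(\log(1/\delta))$ as
$\delta\to0$. Therefore
\[
\sum_{k<K}n_k\le K+\frac{N\bar a^{-3(K-1)}}{1-\bar a^3}
\le K+\frac{NR^3}{1-\bar a^3}\,\delta^{-3/2},
\]
and multiplying by $2d$ finishes the proof. \qed

\end{document}
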